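# Tight Rates For Federated Composite Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated convex optimization, the error caused by client drift decays like $R^{-2/3}$ in the number $R$ of communication rounds, whatever the regularizer. We ask whether the shape of the regularizer matters for monotone variational inequalities (VIs), and find that it determines the exponent. For local dual extrapolation, the composite form of Local Extra SGD, the drift term has exact order $R^{-2/3}$ without a regularizer, $R^{-3/5}$ with an $\ell_1$ penalty, and $R^{-1/2}$ with a general convex regularizer. In the last case, any number of machines is no better than one, already for a polygon in the plane and two local steps. Hence the $R^{-1/2}$ rate of Bai and Bullins is tight, and the $R^{-2/3}$ composite rate stated by Wang and Kale does not hold. Without a regularizer, we also remove the $1/(\sqrt K R)$ term from the known bound for $K$ local steps.

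## 1 Introduction

In a federated method, $M$ machines each take $K$ stochastic steps between consecutive rounds of averaging. After $R$ rounds, a typical guarantee has an optimization term $1/(KR)$, a statistical term $\sigma/\sqrt{MKR}$, and a *drift term*. The drift term does not decrease with $M$, so it limits the number of useful machines.

For Local SGD (LSGD), this term is $\sigma^{2/3}K^{-1/3}R^{-2/3}$, and it is sharp (Woodworth et al., 2020; Glasgow et al., 2022). If the machines average dual variables, the exponent $2/3$ survives the addition of any convex regularizer (Yuan et al., 2021).

For monotone VIs, the corresponding methods are Local Extra SGD (LESGD) and its composite form, local dual extrapolation (LDE). Bai and Bullins (2024) bounded the drift term of LDE by $R^{-1/2}$. Wang and Kale (2026) showed that the error of LESGD depends only on the *squared* client drift, which gives $R^{-2/3}$, and they stated the same exponent for LDE. These bounds treat all regularizers alike. We ask:

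> *Does the shape of the regularizer affect how much a federated VI solver gains from additional machines?*

It does, and we determine the rate in three basic cases.

**Table 1.** Drift terms, with smoothness, radius and operator bound set to one. The ranges in which the lower bounds hold are given in the theorems.

| Regularizer | Earlier bound | This paper | Reference |
|---|---|---|---|
| general | $O(R^{-1/2})$ | $\Theta\big(\sigma K^{-1/2}R^{-1/2}\big)$ | Theorems 1, 2 |
| $\ell_1$ | $O(R^{-1/2})$ | $\Theta\big(\sigma^{4/5}K^{-1/5}R^{-3/5}\big)$ | Theorems 3, 4 |
| none | $O\big(\sigma^{2/3}K^{-1/3}R^{-2/3}+K^{-1/2}R^{-1}\big)$ | $\Theta\big(\sigma^{2/3}K^{-1/3}R^{-2/3}\big)$ | Theorems 5, 6 |

- **General regularizers.** LDE has the single-machine rate for every $M$. This separates VIs, and even convex–concave games, from convex minimization.
- **The $\ell_1$ penalty.** LDE has a dimension-free drift term of order $R^{-3/5}$, with no boundedness assumption on the operator. This term cannot be improved.
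- **No regularizer.** LESGD attains the LSGD rate, with no logarithms and no further assumptions.

The source of these differences is that averaging does not commute with the proximal map. Near a kink of that map, the discrepancy is of *first* order in the drift. It can make the machines' average primal point lag behind the motion, and in a rotating field a lag pushes the orbit outward. Our composite lower bounds use this to keep the method circling the solution.

A polygon can supply kinks as often as we like. Soft thresholding has only two kinks per coordinate, so a coordinate must turn around before it can reuse one. A new potential function charges these turns to the damping of the extra step, and the resulting balance gives the exponent $3/5$.

## 2 Related Work

**Variational Inequalities.** The extra step is due to Korpelevich (1976), its dual form to Nesterov (2007), and its stochastic analysis to Juditsky et al. (2011). We use the generalized Bregman divergence of Flammarion and Bach (2017). Lemma 1 is a form of the one-step identity of Bai and Bullins (2024).

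**Federated Optimization.** Woodworth et al. (2020) showed that LSGD is never worse than a single machine; Theorem 1 is the analogue for LDE. Their lower bound and that of Glasgow et al. (2022) exploit the bias that noise creates at a kink of the gradient. Theorem 6 adapts this idea. Theorems 2 and 4 rest on a different mechanism, in which the operator is affine along the sustained orbit.

**Federated Variational Inequalities.** LESGD was analyzed by Beznosikov et al. (2022) and by Wang and Kale (2026), whose squared-drift argument we extend in Lemma 5. Dvinskikh et al. (2026) show that the drift term vanishes for unconstrained affine operators, and they leave projected and mirror updates open. They also prove a lower bound, decaying like $1/R$, on bounded domains.

Novoselov et al. (2026) show that, without a regularizer, the better of the mini-batch and single-machine methods is minimax optimal up to a factor $\log(2M)$. Like the sharp bounds for LSGD, our results describe the local method itself. Mini-batch methods are not subject to our drift lower bounds.

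## 3 Preliminaries

**Definition 1.** An operator $V:\mathbb R^d\to\mathbb R^d$ is *monotone* if $\langle V(v)-V(w),v-w\rangle\ge0$, and *$L$-smooth* if $\|V(v)-V(w)\|\le L\|v-w\|$, for all $v,w$.

Throughout, $V$ has both properties and $\phi$ is proper, closed and convex. A solution is a point $v^*$ with $-V(v^*)\in\partial\phi(v^*)$. All machines query the same unbiased oracle $\widetilde V$, with a fresh sample at every call and $\mathbb E\|\widetilde V(v)-V(v)\|^2\le\sigma^2$. Given a starting point $z_0$ and a radius $D$, the error is
$$\operatorname{err}(v)=\sup_{w\in\mathcal Z_D}\ \langle V(w),v-w\rangle+\phi(v)-\phi(w),\qquad \mathcal Z_D=\{w\in\operatorname{dom}\phi:\|w-z_0\|\le D\}.$$

Let $T=KR$, $h_t=\frac12\|\cdot\|^2+t\eta\phi$ and $P_t=\nabla h_t^*=\operatorname{prox}_{t\eta\phi}$. We read $0\cdot\phi$ as the indicator of the closure of $\operatorname{dom}\phi$. Starting from $z_0^m=z_0$, LDE performs
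$$\begin{aligned}
u^m_{t-1}&=P_{t-1}(z^m_{t-1}), & x^m_t&=z^m_{t-1}-\eta\widetilde V(u^m_{t-1}),\\
v^m_t&=P_t(x^m_t), & z^m_t&=z^m_{t-1}-\eta\widetilde V(v^m_t).
\end{aligned}$$
When $K$ divides $t$, each of $x_t^m$ and $z_t^m$ is replaced by its average over the machines as soon as it is computed. The output is $v_o=\frac1{MT}\sum_{t,m}v_t^m$. This is the composite algorithm of Wang and Kale with the Euclidean mirror map. For $\phi=0$ it is LESGD.

**Definition 2.** An instance is *admissible* if $\mathcal Z_D$ contains a solution; then $\operatorname{err}\ge0$. It is *bounded* if $\|V\|\le LD$ on all of $\mathbb R^d$.

Our upper bounds require neither property. The letters $c,C$ denote positive absolute constants, and $\operatorname{avg}$ is the average over machines. Positive parts, absolute values and minima of real vectors are taken coordinatewise.

## 4 Tight Rates For Composite VIs

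### 4.1 General Regularizers

We first show that LDE always attains the single-machine rate. The proof is in Appendix A.

**Theorem 1.** *For every $\phi$ and $\eta\le1/(2L)$,*
$$\mathbb E\operatorname{err}(v_o)\le\frac{D^2}{\eta T}+3\eta\sigma^2 .$$
*In particular, $\eta=\min\{\frac1{2L},\frac D{\sigma\sqrt T}\}$ gives error $O\big(\frac{LD^2}{KR}+\frac{\sigma D}{\sqrt{KR}}\big)$.*

This bound makes no use of the additional machines, yet it is tight. The proof is in Appendix B.

**Theorem 2.** *Let $K\ge2$, $0<\sigma\le LD$ and $R\ge K\log^2(2R)$. For every $M$ and every $\eta\le1/L$, there is a bounded admissible instance with*
$$\mathbb E\operatorname{err}(v_o)\ge c\Big(\frac{LD^2}{KR}+\frac{\sigma D}{\sqrt{KR}}\Big).$$
*In this instance $d\le2$, and $\phi$ is the indicator of a polytope lying within distance $D$ of $z_0$.*

For $K=1$, LDE is a mini-batch method with statistical error $\sigma D/\sqrt{MT}$. Thus skipping every second synchronization already removes the entire worst-case speedup.

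**Remark 1 (The composite bound of Wang and Kale).** Take $L=D=\sigma=1$, $K=2$ and $M=R$. Theorem 7 of Wang and Kale (2026) asserts error $O(R^{-2/3})$ for bounded operators, whereas Theorem 2 gives $\Omega(R^{-1/2})$. Their proof sets $\operatorname{avg}\langle V(\bar v_t),\bar v_t-v_t^m\rangle$ to zero, where $\bar v_t=P_t(\operatorname{avg}x_t^m)$. This is valid when $P_t$ is affine, so their unconstrained argument is unaffected.

**Remark 2 (Saddle-point problems).** On its domain, each operator used for Theorem 2 has the form $Av+\nabla f(v)$, with $A$ skew-symmetric and $f$ convex. Consider the game $f(p)+\langle p,Aq\rangle-f(q)$ on two copies of that domain. If both players receive the same start and the same noise, both reproduce our iterates, and the duality gap is at least our error.

Bai and Bullins (2024) do not average $x_t^m$, and they output the time average of $\bar v_t$. Appendix B covers this variant too. Hence, for fixed $K\ge2$ and large $M$, their rate $R^{-1/2}$ is tight.

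### 4.2 The $\ell_1$ Penalty

For soft thresholding, part of the speedup survives. The proof is in Appendix C.

**Theorem 3.** *Let $\phi=\kappa\|\cdot\|_1$, or let $\phi$ be the indicator of $\mathbb R^d_+$ and put $\kappa=0$. Let $G_0^2=\|V(P_0z_0)\|^2+\kappa^2d$. For $\eta\le1/(2L)$,*
$$\mathbb E\operatorname{err}(v_o)\le C\Big(\frac{D^2}{\eta T}+\frac{G_0^2}{LT}+\frac{\eta\sigma^2}M+\eta\sigma^2\min\{1,K\sqrt{\eta L}\}\Big).$$
*In particular, $\eta=\min\big\{\frac1{2L},\frac{D\sqrt M}{\sigma\sqrt T},\big(\frac{D^2}{\sqrt L\sigma^2K^2R}\big)^{2/5}\big\}$ gives*
$$\mathbb E\operatorname{err}(v_o)\le C\Big(\frac{LD^2+G_0^2/L}{KR}+\frac{\sigma D}{\sqrt{MKR}}+\frac{L^{1/5}\sigma^{4/5}D^{6/5}}{K^{1/5}R^{3/5}}\Big).$$

Here $\kappa\sqrt d$ is the Lipschitz constant of the penalty, and it enters only the $1/(KR)$ term. With the other parameters fixed, the speedup is linear up to $M\asymp R^{1/5}$. The last term is sharp, as we prove in Appendix D.

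**Theorem 4.** *Let $K\ge2$, $0<\sigma\le LD$, $R\ge K^7(LD/\sigma)^2$ and $M\ge CR^{3/2}$. For every $\eta\le1/L$, there is a bounded admissible instance with $\phi=\kappa\|\cdot\|_1$ and $\kappa\sqrt d\le LD$ such that*
$$\mathbb E\operatorname{err}(v_o)\ge c\,\frac{L^{1/5}\sigma^{4/5}D^{6/5}}{K^{1/5}R^{3/5}}.$$

## 5 Tight Rates For LESGD

Wang and Kale attribute the term $LD^2/(\sqrt KR)$ in their bound to the expansiveness of the extra step. They remove it, up to logarithms and for bounded operators, with new proximal point algorithms. In fact LESGD needs no modification. Expansiveness matters only when $K\eta L$ is large, and there Theorem 1 is already strong enough. Both results below are proved in Appendix E.

**Theorem 5.** *Let $\phi=0$. For $\eta\le1/(2L)$,*
$$\mathbb E\operatorname{err}(v_o)\le C\Big(\frac{D^2}{\eta T}+\frac{\eta\sigma^2}M+\eta\sigma^2\min\{1,K\eta L\}\Big).$$
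*In particular, $\eta=\min\big\{\frac1{2L},\frac{D\sqrt M}{\sigma\sqrt T},\big(\frac{D^2}{L\sigma^2K^2R}\big)^{1/3}\big\}$ gives error at most $C$ times*
$$\frac{LD^2}{KR}+\frac{\sigma D}{\sqrt{MKR}}+\frac{L^{1/3}\sigma^{2/3}D^{4/3}}{K^{1/3}R^{2/3}}.\tag{1}$$

**Theorem 6.** *Let $K\ge2$, $0<\sigma\le LD$ and $R\ge CK(LD/\sigma)^2$. For every $M$ and every $\eta\le1/L$, some admissible instance with $\phi=0$ has expected error at least $c$ times (1).*

## 6 Conclusion

For monotone VIs, the drift exponent of LDE is $2/3$, $3/5$ or $1/2$ according to the regularizer.

Our lower bounds concern constant steps $\eta\le1/L$. The instances depend on $\eta$ and $R$, and the composite ones use noise that depends on the query point. Theorem 4 identifies the term that remains for large $M$; we have not proved it for $R^{1/5}\ll M\ll R^{3/2}$. The exponents for boxes, for the nuclear norm, and for noise independent of the query remain open.

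## Appendix A. Proof of Theorem 1

Let $\xi_t^m$ and $\zeta_t^m$ be the oracle errors at $u_{t-1}^m$ and $v_t^m$. Bars on $x,z,\xi,\zeta$ denote averages over machines. We put $\bar u_t=P_t(\bar z_t)$ and $\bar v_t=P_t(\bar x_t)$. Define
$$B_t(w,z)=h_t(w)+h_t^*(z)-\langle z,w\rangle .$$
Strong convexity gives $B_t(w,z)\ge\frac12\|w-P_tz\|^2$.

The set $\mathcal W=\{w\in\operatorname{dom}\phi:B_0(w,z_0)\le D^2/2\}$ contains $\mathcal Z_D$ and lies within distance $D$ of $\bar u_0$. We prove all upper bounds with $\mathcal W$ in place of $\mathcal Z_D$. By monotonicity and convexity,
$$T\operatorname{err}(v_o)\le\sup_{w\in\mathcal W}\sum_t\operatorname{avg}\big[\langle V(v_t^m),v_t^m-w\rangle+\phi(v_t^m)-\phi(w)\big].\tag{2}$$

Passing from $V$ to $\widetilde V$ produces terms $\langle\zeta_t^m,w-v\rangle$, where $v$ is determined before $\zeta_t^m$ is drawn. The part $\langle\zeta_t^m,\bar u_0-v\rangle$ has mean zero, and the rest satisfies
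$$\eta\,\mathbb E\sup_{w\in\mathcal W}\Big\langle\sum_t\bar\zeta_t,w-\bar u_0\Big\rangle\le\eta D\sigma\sqrt{T/M}\le\frac{D^2}2+\frac{T\eta^2\sigma^2}{2M}.\tag{3}$$

**Lemma 1.** *Let $x=z-\eta g$, $z^+=z-\eta g'$, $u=P_{t-1}z$ and $v=P_tx$. For $w\in\operatorname{dom}\phi$,*
$$\eta\big[\langle g',v-w\rangle+\phi(v)-\phi(w)\big]\le B_{t-1}(w,z)-B_t(w,z^+)+\tfrac12\|z^+-x\|^2-\tfrac12\|v-u\|^2 .$$

*Proof.* By the definition of $B_t$, the left side equals
$$B_{t-1}(w,z)-B_t(w,z^+)+B_t(v,z^+)-B_{t-1}(v,z).$$
Since $\nabla h_t^*$ is 1-Lipschitz,
$$B_t(v,z^+)=h_t^*(z^+)-h_t^*(x)-\langle v,z^+-x\rangle\le\tfrac12\|z^+-x\|^2.$$
Also $B_{t-1}(v,z)\ge\frac12\|v-u\|^2$. ∎

At a step without averaging, apply Lemma 1 on each machine. Here
$$\tfrac12\|z_t^m-x_t^m\|^2\le\eta^2L^2\|v_t^m-u_{t-1}^m\|^2+\eta^2\|\zeta_t^m-\xi_t^m\|^2,$$
and the first term is absorbed by the negative term of the lemma.

At a step with averaging, all $v_t^m$ equal $\bar v_t$, and we apply Lemma 1 with $z=\bar z_{t-1}$. Since $\eta L\le\frac12$,
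$$\tfrac12\|\bar z_t-\bar x_t\|^2\le\tfrac12\|\bar v_t-\bar u_{t-1}\|^2+\tfrac12\operatorname{avg}\|u_{t-1}^m-\bar u_{t-1}\|^2+\eta^2\|\bar\zeta_t-\bar\xi_t\|^2 .$$
The first term is again absorbed. The second is paid for by the averaging, because
$$\operatorname{avg}B_{t-1}(w,z_{t-1}^m)-B_{t-1}(w,\bar z_{t-1})=\operatorname{avg}B_{t-1}(\bar u_{t-1},z_{t-1}^m)\ge\tfrac12\operatorname{avg}\|u_{t-1}^m-\bar u_{t-1}\|^2 .$$

Thus $\operatorname{avg}B_t(w,z_t^m)$ telescopes, at an expected cost of at most $2\eta^2\sigma^2$ per step. With (2) and (3), we obtain $\eta T\,\mathbb E\operatorname{err}(v_o)\le D^2+3T\eta^2\sigma^2$. ∎

## Appendix B. Proof of Theorem 2

In all lower bounds we rescale so that $L=D=1$. Then $\sigma\le1$ and $\eta\le1$. We identify $\mathbb R^2$ with $\mathbb C$, where $|\cdot|$ is the modulus. We use three lemmas, proved in B.1–B.3. The first handles small steps and few machines.

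**Lemma 2.** *For each of the three types of regularizer, there is a bounded admissible instance in dimension one with*
$$\mathbb E\operatorname{err}(v_o)\ge c\big(\min\{1,1/(\eta T)\}+\sigma/\sqrt{MT}\big).$$

The second hides the solution inside a disc.

**Lemma 3.** *Let $a>0$ and $0<\mu\le\omega$. There are monotone, $C\omega$-smooth maps $W_\pm:\mathbb C\to\mathbb C$, bounded by $C\omega a$, with the following properties.*

1. *They agree for $|y|\ge a/2$, and equal $(\mu-i\omega)y$ for $a/2\le|y|\le4a$.*
2. *Each has a zero in the disc $|y|<a/2$.*
3. *There are points $y_\pm$ in this disc such that $\sum_\pm\langle W_\pm(y_\pm),y-y_\pm\rangle\ge c\mu a^2$ for all $y$.*

We now describe the instance. Let $\phi$ be the indicator of the regular $N$-gon with center $0$, circumradius $a$ and side $\ell=2a\sin(\pi/N)$. Let $\Pi$ be the projection onto it. For a small absolute constant $\beta$, put
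$$\delta=\beta\ell,\qquad\omega=\frac{\delta}{\eta Ka},\qquad\mu=\frac{\delta^2}{\eta Ka^2},\qquad V=W_\pm .$$

For an edge with outer unit normal $\nu$, let $e=i\nu$, and call $\langle z,e\rangle$ the *offset* of a point $z$. The *noisy zone* of the edge consists of its points with offset in $[\ell/8,3\ell/8]$. At such a point the oracle adds $(\ell/\eta)e$ or $-(\ell/\eta)e$, each with probability $1/(2K)$. In all other cases it is exact. Its variance is at most $\ell^2/(\eta^2K)$.

**Lemma 4.** *There are absolute constants $\beta$ and $C$ with the following property. If $M\ge C$ and $a^2/\ell^2\ge C\log(2R)$, then for some $z_0$ with $|z_0|\le13a$, all queries lie on the boundary of the polygon with probability at least $1/2$.*

Let $\varepsilon=\sigma/\sqrt T$. Lemma 2 always gives the bound $c/T$. It also gives $c\varepsilon$ if $M<C$ or $\eta\le1/(\varepsilon T)$. We may therefore assume that $M\ge C$ and $\eta\sigma^2\ge\varepsilon$.

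Take $a=1/20$. Choose $N$ so that $\frac14c_1\eta K\varepsilon\le\ell^2\le c_1\eta K\varepsilon$, where $c_1$ is a small constant. Then:

- the variance is at most $c_1\sigma^2$;
- $\omega\le20\sqrt{c_1}$, so $V$ is 1-smooth and bounded by 1;
- $\ell^2\le c_1\sqrt{K/R}\le c_1/\log(2R)$, so Lemma 4 applies.

Run the method on $W_+$ and on $W_-$ with the same randomness. On the event of Lemma 4 the two runs coincide, and by Lemma 3 their errors sum to at least $c\mu a^2$. This holds for any rule that forms the output from the run. Errors are nonnegative, so one of the two instances has expected error at least $c\mu a^2/4\ge c'\varepsilon$. ∎

### B.1 Proof of Lemma 2

Let $z_0=0$ and $V_\pm(v)=\gamma\operatorname{clip}_{[-1,1]}(v\mp1)$, with $\gamma\le1$. Let $\phi$ be $0$, or $\frac\gamma{32}|\cdot|$, or the indicator of $[-1,1]$.

First take $V_+$, an exact oracle, and $\gamma=\min\{1,1/(2\eta T)\}$. All iterates stay in $[-\frac12,\frac12]$, so the comparator $3/4$ gives error at least $\gamma/32$.

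Next take Gaussian noise of variance $\sigma^2$ and $\gamma=\sigma/(4\sqrt{MT})$. The comparators $\pm\frac12$ show that the errors of any output under $V_+$ and $V_-$ sum to at least $\gamma/4$. The two laws of the $2MT$ oracle replies have Kullback–Leibler divergence at most $4MT\gamma^2/\sigma^2=1/4$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence the two expected errors sum to at least $\gamma/8$. ∎

### B.2 Proof of Lemma 3

Fix a smooth function $b$ supported in $|y|<1/2$, with $\|\nabla^2b\|\le1$ and $\nabla b(0)\ne0$. Put
$$W^0_\pm(y)=(\mu-i\omega)y\mp\mu a\nabla b(\pm y/a),\qquad y_\pm=\pm\tfrac a4\nabla b(0).$$
Each $W_\pm^0$ is a skew map plus the gradient of a convex function, and it satisfies property 1. Property 2 follows because $\langle W^0_\pm(y),y\rangle>0$ on the circle $|y|=a/2$. Since $W^0_-(y_-)=-W^0_+(y_+)$, the sum in property 3 equals
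$$-2\langle W^0_+(y_+),y_+\rangle\ge\tfrac14\mu a^2|\nabla b(0)|^2 .$$

It remains to make the maps bounded. Let $\chi$ equal $1$ for $|y|\le8a$, equal $0$ for $|y|\ge12a$, and be affine in $|y|$ in between. Set
$$W_\pm(y)=\chi(y)W_\pm^0(y)+12\omega\min\{(|y|-4a)_+,8a\}\,\frac{y}{|y|} .$$
For $8a<|y|<12a$, the symmetric parts of the Jacobians of the two terms are at least $-6\omega I$ and $6\omega I$. Almost everywhere else, both are positive semidefinite. So $W_\pm$ is monotone. The bounds on its size and smoothness are immediate. ∎

### B.3 Proof of Lemma 4

We choose $\beta$ small first, and then take $M$ and $N$ large in terms of $\beta$. The energy $\Phi=h_0^*$ is convex and $a$-Lipschitz, with gradient $\Pi$. It satisfies
$$\tfrac a2|z|-\tfrac{a^2}8\le\Phi(z)\le a|z|.$$

**One round.** Suppose a round starts at $z$ with $|z|\ge3a$, and let $u=\Pi z$. Number its steps $k=1,\dots,K$. Apart from the noise, which we call *jumps*, dual points move by at most $2\delta$ during the round.

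If a jump can occur, then $u$ lies on an edge $E$ with offset in $[\ell/8-2\delta,3\ell/8+2\delta]$. A dual point containing one jump is within $2\delta$ of $z\pm\ell e$. Its offset then has absolute value in $[\ell/2,3\ell/2]$, and its height above the line of $E$ is at least $a$. Since $\ell\le a\tan(2\pi/N)$, it projects to an endpoint of $E$, where the oracle is exact.

Consequently, before averaging, each $x_k^m$ contains at most one jump. The averaged point $x_K$ also projects onto $E$, so all jumps of the round are along $e$.

Let $z^+$ be the point at the end of the round, and let $J$ be the total averaged noise in it. Then $|J|\le2\ell$, $\mathbb EJ=0$ and $\mathbb E|J|^2\le\ell^2/M$. Moreover,
$$\langle u,z^+-z\rangle=\eta\omega\sum_k\operatorname{avg}\langle iu,u-v_k^m\rangle-\eta\mu\sum_k\operatorname{avg}\langle u,v_k^m\rangle+\langle u,J\rangle.\tag{4}$$
The increment $\Phi(z^+)-\Phi(z)$ exceeds (4) by an amount between $0$ and $\frac12|z^+-z|^2$. We have $|z^+-z|\le3\ell$, $|u-v_k^m|\le2\ell$ and $|\langle u,J\rangle|\le\ell^2$. Hence
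$$|\Phi(z^+)-\Phi(z)|\le C\ell^2.\tag{5}$$

For $k<K$, let $p_k$ be the probability that $x_k^m$ contains a jump. Given that it does, $v_k^m$ is a uniformly random endpoint of $E$. Its mean, the midpoint, lies at least $\ell/16$ behind $u$ in the direction $e$. Also $\langle iu,e\rangle=\langle u,\nu\rangle\ge a/2$. Therefore
$$\mathbb E\langle iu,u-v_k^m\rangle\ge p_k\,a\ell/32-2a\delta .$$
For $k=K$, the left side is at least $-a(2\delta+\ell/\sqrt M)\ge-3a\delta$. If $x_K^m$ is not averaged, as in Remark 2, the displayed estimate applies to $k=K$ instead.

Call the round *active* if $u$ lies on an edge with offset in $[3\ell/16,5\ell/16]$. In an active round every dual point without a jump projects into the noisy zone. A machine whose $z$-variable has not yet jumped makes it jump at the next step with probability $(1-\frac1K)\frac1K\ge\frac1{2K}$. So
$$p_k\ge1-\Big(1-\frac1{2K}\Big)^k\ge\frac k{4K},\qquad \sum_{k<K}p_k\ge \frac K{16}.$$
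Substituting into (4) gives
$$\mathbb E[\Phi(z^+)-\Phi(z)]\ge\frac{\delta\ell}{512}\mathbf 1\{\text{active}\}-4\delta^2.\tag{6}$$

**One block.** Group the rounds into blocks of $n_0=\lceil60/\beta\rceil$. A block moves the common point by at most $3n_0\ell\le a$. Suppose it starts at $z$ with $4a^2\le\Phi(z)\le6a^2$, so that $4a\le|z|\le13a$.

Take the first edge normal $\nu$ counterclockwise from $z$. With respect to this edge, $z$ has offset in $[-13\ell,0]$. All queries of the block are within $Cn_0\ell$ of $a\nu$. For large $N$, each round therefore increases the offset by an amount in $[\delta/2,2\delta]$, plus the contribution of $J$.

By Chebyshev's inequality, $|J|\le\delta/4$ throughout the block with probability at least $1-16n_0/(\beta^2M)\ge\frac12$. In that case the offset crosses $[3\ell/16,5\ell/16]$ in increments between $\delta/4$ and $3\delta$, so at least $1/(48\beta)$ rounds are active. By (6), the energy gain $Y$ of the block satisfies
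$$\mathbb EY\ge\frac{\ell^2}{512\cdot96}-4n_0\beta^2\ell^2\ge c\ell^2$$
for small $\beta$. By (5), $|Y|\le Cn_0\ell^2$. Hence $\mathbb E\exp(-\gamma Y/\ell^2)\le1$ for some absolute constant $\gamma>0$.

**All blocks.** Choose $z_0$ with $\Phi(z_0)=5a^2$. At the starts of the blocks, consider $X=\exp(-\gamma(\Phi-4a^2)/\ell^2)$, stopped when $\Phi<4a^2$.

A block that starts above $6a^2$ ends above $5a^2$. So each block increases $\mathbb EX$ by at most $\exp(-\gamma a^2/\ell^2)$. The probability of stopping within $R$ rounds is therefore at most
$$(R+1)\exp(-\gamma a^2/\ell^2)\le\tfrac12.$$
If the process does not stop, all dual points lie outside the polygon. ∎

## Appendix C. Proof of Theorem 3

We first treat constraints, for which $P_t$ is a fixed projection. Define
$$g_t=V(\bar u_t),\qquad p_t=\bar z_{t-1}-\eta g_{t-1},\qquad r_t=\|\bar v_t-\bar u_{t-1}\|,\qquad\Delta_t=\operatorname{avg}v_t^m-\bar v_t .$$
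Thus $\Delta_t$ measures the failure of averaging to commute with the projection. Define also
$$\rho_t^2=\operatorname{avg}\big(\|x_t^m-\bar x_t\|^2+\|z_{t-1}^m-\bar z_{t-1}\|^2\big),\qquad Q_t=\eta L\rho_t^2+\eta^2\|\bar\xi_t\|^2+\eta^2\|\bar\zeta_t\|^2 .$$
For $\eta L\le1$, smoothness gives
$$\|\bar x_t-p_t\|\le2\sqrt{Q_t},\qquad\|\bar z_t-p_t+\eta\bar\zeta_t\|\le\eta L(r_t+\rho_t),\qquad\|\bar z_t-\bar x_t\|\le\eta Lr_t+4\sqrt{Q_t}.\tag{7}$$
The next lemma is proved in C.1.

**Lemma 5.** *Let $\phi$ be the indicator of a closed convex set, and let $K\eta L\le1/4$. Put $Q=\eta^3LK\sigma^2+\eta^2\sigma^2/M$. Then $\mathbb E\rho_t^2\le8K\eta^2\sigma^2$, $\mathbb EQ_t\le8Q$, and*
$$\eta T\,\mathbb E\operatorname{err}(v_o)\le D^2+CTQ+\sum_t\mathbb E\Big[\eta\langle g_{t-1},\Delta_t\rangle-\tfrac14r_t^2\Big].$$

**The orthant.** Let $A\ge4$ be a large absolute constant. If $K\sqrt{\eta L}>1/A$, the claim follows from Theorem 1. Otherwise Lemma 5 applies. Put
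$$\lambda=A\sqrt{L/\eta}\le1/\eta,\qquad\theta_t=(g_{t-1}-\lambda|p_t|)_+ .$$

Fix $t$ and a coordinate $j$. Write $g=g_{t-1}$, drop the other time indices, and let $d_j^2=\operatorname{avg}(x_j^m-\bar x_j)^2$. We have
$$2\Delta_j=\operatorname{avg}|x_j^m|-|\bar x_j|\ge0,\qquad(\operatorname{avg}|x_j^m|)^2\le\bar x_j^2+d_j^2.$$
Hence $4\Delta_j^2+4\Delta_j|\bar x_j|\le d_j^2$, and
$$g_j\Delta_j\le\frac\lambda4d_j^2+(g_j-\lambda|\bar x_j|)\Delta_j-\lambda\Delta_j^2\le\frac\lambda4d_j^2+\frac1{4\lambda}(g_j-\lambda|\bar x_j|)_+^2 .$$
Summing over $j$, and using (7) to replace $\bar x_t$ by $p_t$, gives
$$\eta\langle g_{t-1},\Delta_t\rangle\le\frac{\eta\lambda}4\rho_t^2+\frac\eta{2\lambda}\|\theta_t\|^2+CQ_t.\tag{8}$$

The vector $\theta_t$ records the coordinates that are falling quickly through their kink. The key lemma, proved in C.2, bounds its total size.

**Lemma 6.** *With a constant $C$ independent of $A$,*
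$$\frac\eta{4\lambda}\sum_t\mathbb E\|\theta_t\|^2\le\frac{\|g_0\|^2}{\lambda^2}+\frac C{A^2}\sum_t\mathbb Er_t^2+CTQ .$$

Insert (8) and Lemma 6 into Lemma 5. For large $A$ the terms in $r_t^2$ have a nonpositive sum, and we obtain
$$\eta T\,\mathbb E\operatorname{err}(v_o)\le C\big(D^2+\eta\|g_0\|^2/L+TQ+T\lambda K\eta^3\sigma^2\big).$$
This is the claimed bound.

**The $\ell_1$ penalty.** On $\mathbb R^{2d}$, consider
$$V'(p,q)=\big(V(p-q)+\kappa\mathbf 1,\ -V(p-q)+\kappa\mathbf 1\big).$$
This operator is monotone and $2L$-smooth, and its induced oracle has variance at most $2\sigma^2$.

Map each dual point $z$ at time $t$ to $z'=(z-t\eta\kappa\mathbf 1,-z-t\eta\kappa\mathbf 1)$. Since $P_tz$ is the difference of the two blocks of $z'_+$, the images form a run of LDE for $V'$ on the orthant.

For $w'=(w_+,(-w)_+)$ we have $B_0(w',z_0')=\frac12\|w-z_0\|^2$ and
$$\langle V'(w'),v_o'-w'\rangle\ge\langle V(w),v_o-w\rangle+\kappa\|v_o\|_1-\kappa\|w\|_1 .$$
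Also $\|V'((z_0')_+)\|^2=2G_0^2$. So the orthant bound proves the claim when $K\sqrt{2\eta L}\le1/A$, and Theorem 1 proves it otherwise. ∎

### C.1 Proof of Lemma 5

Fix a round and two machines. Let $S$ be the largest root-mean-square distance between their corresponding dual points in that round. Each such difference is a sum of at most $K$ operator differences and at most $2K$ orthogonal noise terms. Hence
$$S\le K\eta LS+\eta\sigma\sqrt{2K},\qquad\text{so}\qquad S^2\le8K\eta^2\sigma^2.$$
The empirical variance is half the mean squared pairwise distance. This gives the bounds on $\mathbb E\rho_t^2$ and $\mathbb EQ_t$.

Next, we have the identity
$$\operatorname{avg}\langle V(v_t^m),v_t^m-w\rangle=\langle\operatorname{avg}V(v_t^m),\bar v_t-w\rangle+\langle g_{t-1},\Delta_t\rangle+\operatorname{avg}\langle V(v_t^m)-g_{t-1},v_t^m-\bar v_t\rangle .$$
The last term is at most $L\rho_t^2+Lr_t\rho_t$. After multiplication by $\eta$, it is at most $\frac18r_t^2+CQ_t$.

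Apply Lemma 1 to $(\bar z_{t-1},\bar x_t,\bar z_t)$ to bound the first term. By (7),
$$\tfrac12\|\bar z_t-\bar x_t\|^2\le\tfrac1{16}r_t^2+CQ_t.$$
The total coefficient of $r_t^2$ is thus at most $-\frac14$. Summing over $t$ and using (2) and (3) completes the proof. ∎

### C.2 Proof of Lemma 6

For real $x$ and $g$, define
$$\psi(x,g)=\int_{-\infty}^x(g-|s|)_+\,ds\in[0,g^2].$$
Its partial derivatives are
$$\partial_x\psi=(g-|x|)_+,\qquad\partial_g\psi=(g-|x|)_++2\min\{x_+,g_+\},$$
and both are Lipschitz with absolute constants. Our potential is
$$\Psi_t=\lambda^{-2}\sum_j\psi(\lambda\bar z_{t,j},g_{t,j}).$$

We first move from $\bar z_{t-1}$ to $p_t$, keeping $g=g_{t-1}$ fixed. If $g_j\le0$, the $j$th summand and $\theta_{t,j}$ both vanish. Otherwise $\psi$ decreases by the integral of $(g_j-|s|)_+$ over $[\lambda p_{t,j},\lambda p_{t,j}+\eta\lambda g_j]$. This integrand is 1-Lipschitz and equals $\theta_{t,j}\le g_j$ at the left endpoint. Integrating only over a length $\eta\lambda\theta_{t,j}$, and using $\eta\lambda\le1$, shows that the decrease is at least $\frac12\eta\lambda\theta_{t,j}^2$.

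Now expand $\psi$ around $(\lambda p_t,g_{t-1})$. With $\pi_t=\min\{\lambda(p_t)_+,(g_{t-1})_+\}$,
$$\begin{aligned}\Psi_t-\Psi_{t-1}\le{}&-\frac\eta{2\lambda}\|\theta_t\|^2+\frac1\lambda\langle\theta_t,\bar z_t-p_t\rangle+\frac{\|\theta_t\|+2\|\pi_t\|}{\lambda^2}\|g_t-g_{t-1}\|\\&+C\|\bar z_t-p_t\|^2+\frac C{\lambda^2}\|g_t-g_{t-1}\|^2.\end{aligned}\tag{9}$$

Let $s_t=r_t+\sqrt{Q_t}$. By (7),
$$\|g_t-g_{t-1}\|\le L(r_t+\|\bar z_t-\bar x_t\|)\le4Ls_t,\qquad\|\bar z_t-p_t+\eta\bar\zeta_t\|\le\sqrt{\eta L}\,s_t .$$
If $\pi_{t,j}>0$, then $p_{t,j}$ and $\bar z_{t-1,j}$ are both positive, so
$$\eta\pi_{t,j}\le\eta g_{t-1,j}=\bar u_{t-1,j}-(p_{t,j})_+.$$
Therefore $\eta\|\pi_t\|\le r_t+\|\bar x_t-p_t\|\le2s_t$.

Substitute these estimates into (9). The term $\langle\theta_t,\bar\zeta_t\rangle$ has mean zero. Apply Young's inequality to the two remaining terms that are linear in $\|\theta_t\|$, spending $\frac\eta{8\lambda}\|\theta_t\|^2$ on each. This gives
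$$\mathbb E[\Psi_t-\Psi_{t-1}]\le-\frac\eta{4\lambda}\mathbb E\|\theta_t\|^2+C\Big(\frac L\lambda+\frac{L^2}{\eta\lambda^3}+\frac L{\eta\lambda^2}+\eta L+\frac{L^2}{\lambda^2}\Big)\mathbb Es_t^2+C\,\mathbb EQ_t .$$
Since $L/(\eta\lambda^2)=A^{-2}$ and $\eta\lambda\le1$, each of the five coefficients is at most $A^{-2}$. Sum over $t$, and use $\Psi_T\ge0$ and $\Psi_0\le\|g_0\|^2/\lambda^2$. ∎

## Appendix D. Proof of Theorem 4

We embed a planar rotation in $\mathbb R^n$ so that some coordinate is always falling through its kink. The oracle puts all its noise on that coordinate.

Let $\varepsilon=\sigma^{4/5}K^{-1/5}R^{-3/5}$. The hypotheses give $\varepsilon\le\min\{\sigma/\sqrt T,K^{-4}\}$. By Lemma 2 we may assume $\eta\ge1/(\varepsilon T)$.

Choose absolute constants in the following order: $\alpha$ small, $A$ large, and $C_0$ large. Let $n$ be the least even integer with $n\ge C_0\max\{K,\eta^{-1/2}\}$. Since $\eta\ge T^{-1/2}$, we have $n\le C\sqrt R$. Put
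$$\rho=\min\{\eta\sigma\sqrt K,n^{-3/2}\},\quad a=\alpha\rho n^{3/2},\quad\omega=\frac1{\eta n^2},\quad\mu=\frac1{\eta n^4},\quad\kappa=\frac{A\omega a}{\sqrt n}.$$

Let $q_j=\exp(2\pi ij/n)$, and define $U:\mathbb C\to\mathbb R^n$ by $(Uy)_j=\sqrt{2/n}\,\langle q_j,y\rangle$. This is an isometry. Since $q_{j+n/2}=-q_j$,
$$2U^\top(Uy)_+=y.\tag{10}$$
Call $2U^\top v$ the *reading* of $v$. With $W_\pm$ from Lemma 3, the instances are
$$V_\pm(v)=UW_\pm(2U^\top v)-\kappa\mathbf 1,\qquad\phi=\kappa\|\cdot\|_1,\qquad z_0=U(2a).$$

At a query with reading $y$, the oracle chooses an index $j$ maximizing $\langle q_j,-iy\rangle$. It adds $\pm\rho/(\eta\sqrt K)$ to coordinate $j$, with a fair sign.

The variance is at most $\sigma^2$. For large $C_0$, the operators are 1-smooth and bounded by 1, and $\kappa\sqrt n\le1$. If $W_\pm(y^*)=0$ with $|y^*|<a/2$, then $(Uy^*)_+$ is a solution within distance $3a\le1$ of $z_0$. The next lemma is proved in D.1.

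**Lemma 7.** *If $M\ge CRn$, then with probability at least $1/2$ all queries have readings of modulus at least $a/2$.*

On this event the coupled runs for $V_+$ and $V_-$ coincide. By (10) and $\|v\|_1\ge\langle\mathbf 1,v\rangle$, the comparators $(Uy_\pm)_+$ give
$$\operatorname{err}_\pm(v)\ge\tfrac12\langle W_\pm(y_\pm),2U^\top v-y_\pm\rangle .$$
By Lemma 3, one of the two instances therefore has expected error at least
$$c\mu a^2=\frac{c\alpha^2\rho^2}{\eta n}\ge c'\min\{K\eta^{3/2}\sigma^2,\ \eta\sigma^2,\ \eta,\ K^{-4}\}\ge c'\varepsilon .$$
The last step uses $\eta\ge1/(\varepsilon T)$, $\sigma\le1$, and the two upper bounds on $\varepsilon$. ∎

### D.1 Proof of Lemma 7

Let $s=a/n^2=\alpha\rho/\sqrt n$. Subtract $t\eta\kappa\mathbf 1$ from every dual point at time $t$. This removes the constant part of $V_\pm$ from the updates, and the primal map becomes
$$z\mapsto z_+-(-z-2t\eta\kappa\mathbf 1)_+ .\tag{11}$$

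Write each shifted dual point as $Uy+H+h$, where:

- $y$ collects the starting value and the terms $-\eta W_\pm$;
- $H$ is the averaged noise of the completed rounds;
- $h$ is the noise of the current round, so $\|h\|_1\le\rho\sqrt K$.

Each term $\eta W_\pm$ has modulus at most $Cs$. So during a round, $y$ stays within $CKs\le a/(2n)$ of its value at the start of the round.

**The good event.** Kolmogorov's maximal inequality shows that $\|H\|\le s$ in all rounds, except with probability $Rn/(\alpha^2M)$.

At step $k<K$ of a round, let $S_k^m=\langle\mathbf 1,h\rangle$ for the point $x_k^m$. This is a sum of $k$ independent fair signs times $\rho/\sqrt K$, so
$$\mathbb E(S_k^m)_+\ge\tfrac\rho2\sqrt{k/(3K)}.$$
Hence $\sum_{k<K}(S_k^m)_+$ has mean at least $K\rho/15$ and second moment at most $K^2\rho^2$. These sums are independent across machines. By Chebyshev's inequality,
$$\sum_{k<K}\operatorname{avg}(S_k^m)_+\ge K\rho/30\tag{12}$$
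in all rounds, except with probability $900R/M$.

Both events hold with probability at least $1/2$, and we assume them from now on. The map (11) is coordinatewise 1-Lipschitz. So $H+h$ changes a reading by at most
$$2s+2\sqrt{2/n}\,\rho\sqrt K\le a/(2n).\tag{13}$$

**The initial phase.** Every shifted dual point at time $t$ has sup norm at most $(5a+Cts)/\sqrt n$, while $2t\eta\kappa=2Ats/\sqrt n$. For large $A$, the second term of (11) therefore vanishes for all $t\ge t_0=5n^2/A$.

By the end of the round containing $t_0$, the variable $y$ has moved at most $C(t_0+K)s\le a$. So $|y|\ge a$ throughout this phase. The image of $Uy$ under (11) has inner product at least $\|(Uy)_+\|^2=|y|^2/2$ with $Uy$, so its reading has modulus at least $|y|$. With (13), this proves the claim for the initial phase.

**Later rounds.** Suppose a later round starts from $y_0$ with $|y_0|\ge a$. By (10) and (13), all its readings are within $a/n$ of $y_0$. It suffices to show that the round ends with $|y|\ge a$. This is clear if $|y_0|\ge2a$, so assume $|y_0|\le2a$. Then $W_\pm$ is multiplication by $\mu-i\omega$ at every reading.

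Every index $j$ that receives noise has $q_j$ within angle $5/n$ of $-iy_0$. There are at most two such indices. For each of them, $|(Uy)_j|\le15\alpha\rho$ throughout the round. Using $|(p+q)_+-p_+-q_+|\le|p|$ and (10), we find that the reading at $Uy+H+h$ is
$$y+2U^\top h_++O(s),$$
where the implied constant does not depend on $\alpha$.

Let $\bar y_k$ be the average $y$-part of the points $z_k^m$. The average $y$-part of the points $x_k^m$ is $\bar y_{k-1}+O(s)$. Writing $h_k^m$ for the $h$-part of $x_k^m$, and using $\eta\mu a=s/n^2$, we get
$$\bar y_k=\bar y_{k-1}+\frac i{n^2}\Big(\bar y_{k-1}+2U^\top\operatorname{avg}(h_k^m)_+\Big)+O\Big(\frac s{n^2}\Big).$$

Take the inner product with $\bar y_{k-1}/|\bar y_{k-1}|$. The rotation term $i\bar y_{k-1}$ contributes zero. For each noisy index, $iq_j$ has inner product at least $1/2$ with this unit vector. Thus
$$|\bar y_k|\ge|\bar y_{k-1}|+\frac1{n^2}\Big(\frac1{\sqrt n}\operatorname{avg}\|(h_k^m)_+\|_1-Cs\Big).$$
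For $k<K$ we have $\|(h_k^m)_+\|_1\ge(S_k^m)_+$. Summing over $k$ and applying (12) gives
$$|\bar y_K|-|y_0|\ge\frac{Ks}{n^2}\Big(\frac1{30\alpha}-C\Big)\ge0$$
for small $\alpha$. ∎

## Appendix E. Proofs of Theorems 5 and 6

### E.1 Proof of Theorem 5

If $K\eta L>1/4$, apply Theorem 1. Otherwise apply Lemma 5 to the set $\mathbb R^d$, for which $\Delta_t=0$. ∎

### E.2 Proof of Theorem 6

Let $\varepsilon=\sigma^{2/3}K^{-1/3}R^{-2/3}$. The hypotheses give $\varepsilon\le\sigma/\sqrt T\le1/K$. By Lemma 2, it suffices to prove the bound $c\varepsilon$ when $\eta\ge1/(\varepsilon T)$. Put
$$\mu=\tfrac12\min\{1,1/(\eta K)\},\qquad\rho=\min\{\eta\sigma\sqrt K,1\},\qquad f(y)=\min\{|y|,\rho\}.$$

On $\mathbb R^2$, let $V(y,w)=\mu(y,\,w-f(y))$ and $z_0=0$. This operator is monotone and 1-smooth, and it vanishes at $0$. The oracle adds Gaussian noise of variance $\rho^2/(\eta^2K)$ to the first coordinate.

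Write $\gamma=\eta\mu\le1/(2K)$. At step $k<K$ of a round, the first coordinate of $v_k^m$ is a centered Gaussian. It contains $k$ independent oracle errors from this round, each with a coefficient of size at least $\eta(1-\gamma)^K\ge\eta/2$. So its variance is at least $k\rho^2/(4K)$. Let $\bar f$ be the average of $f$ over the first coordinates of all the points $v_t^m$. It follows that $\mathbb E\bar f\ge c_2\rho$ for an absolute constant $c_2\in(0,1)$.

The second coordinate $\bar w_t$ of $\bar z_t$ satisfies
$$\bar w_t\le(1-\gamma+\gamma^2)\bar w_{t-1}+\gamma\rho,$$
so $\bar w_t\le2\rho$ for all $t$. Summing the updates shows that the second coordinate of $v_o$ equals $\bar f-\bar w_T/(\gamma T)$. Since $\gamma T\ge\frac12\min\{\sqrt T,R\}$ is large, its mean is at least $c_2\rho/2$.

The comparator $(0,c_2\rho/4)$ now gives
$$\mathbb E\operatorname{err}(v_o)\ge\frac{c_2^2}{16}\mu\rho^2\ge c\min\{K\eta^2\sigma^2,\ \eta\sigma^2,\ 1/K\}\ge c\varepsilon .\qquad∎$$
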